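# A Series Test for Dudley's Representation Property of Lévy Processes and Applications to Finance

Claude

*Autonomous unpublished manuscript*

## Abstract

Dudley proved that every functional of a Brownian path is an Itô integral. We study the same question for integrals with respect to a Lévy process, using two series computed from its triplet. If the first converges, every random variable known just before the terminal time is an integral. If the second converges, every constant is. Under a mild regularity condition on the Lévy measure both tests are also necessary, and when the second series diverges an integral is determined by its terminal value. All three cases occur. For stable subordinators without drift, Dudley's theorem holds exactly when the index exceeds 1/2. We also show that a jump diffusion market with nonvanishing volatility is complete for portfolios whose wealth is only required to be square integrable in time and chance.

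**Key words and phrases:** Lévy processes, Dudley's theorem, almost sure terminal conditions, tame portfolios, doubling strategies.

**MSC (2020):** 60H05, 60G51, 60G52, 91G10, 93E20.

## 0 Introduction

This paper asks which terminal conditions can be met almost surely by trading in a market with jumps. The question comes from Framstad, Øksendal and Sulem [5], who apply their maximum principle to a mean-variance problem and to a consumption problem with an almost sure terminal constraint. They admit every predictable portfolio which is *tame*, meaning that its wealth lies in $L^2(dt\times dP)$. In both problems the portfolio matters only through the terminal wealth, so one needs to know which terminal values can be reached.

For Brownian motion, Dudley [3] showed that all of them can be reached if no moment condition is imposed. Émery, Stricker and Yan [4] studied continuous local martingales, Ondreját and Veraar [9] Banach spaces, and Mishura, Shevchenko and Valkeila [8] fractional Brownian motion. These results concern continuous paths, which can be stopped as they cross a target. A path with jumps may overshoot instead.

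With jumps, the closest results known to us concern the hitting of points. For a constant integrand this was settled by Kesten [7] and Bretagnolle [1]. Integrals with respect to a symmetric stable process are time changes of such a process (Rosiński and Woyczyński [11]), which already explains the threshold $\alpha=1$ in that case. We know of no earlier version of Dudley's theorem for general Lévy noise.

Theorem 1.1 gives two series tests. For every Lévy process in $\mathbf R^d$, the first is sufficient for Dudley's theorem and the second for the representation of constants. Both are necessary under a condition (R), which holds for instance for real processes whose Lévy density is monotone on each half-line. We have no exact test without (R). The integrands are not required to keep wealth bounded below, so there is no conflict with the usual incompleteness of jump markets.

Section 2 evaluates the tests. A Gaussian part, bounded variation with nonzero drift, or a Blumenthal–Getoor index above one each implies Dudley's theorem. We also classify all real stable processes. Section 3 returns to the two problems of [5] and shows that they degenerate over the tame portfolios.

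## 1 The representation theorem

Let $L$ be an $\mathbf R^d$-valued Lévy process relative to a filtration $\{\mathcal F_t\}$ satisfying the usual conditions, and fix $T>0$. Let $L^0$ be the space of real $\mathcal F_{T-}$-measurable variables, with convergence in probability. For the natural filtration it contains all $\mathcal F_T$-measurable variables. We consider
$$X_t=x+\int_0^t v\cdot dL,\qquad t\in[0,T],\tag{1}$$
with $v$ predictable and $L$-integrable. A variable is *attainable* if it equals $X_T$ a.s. for such a $v$ with $x=0$.

For $\theta\in\mathbf R^d$, let $(\beta,s^2,\nu)$ be the triplet of the real process $\theta\cdot L$ relative to the truncation $\chi(u)=u1_{\{|u|\le1/2\}}$. We usually suppress the dependence on $\theta$. Put
$$\Lambda(\theta)=s^2+\int\min(1,u^2)\,\nu(du)+|\beta| .\tag{2}$$
A predictable $v$ is integrable on $[0,T]$ if and only if $\int_0^T\Lambda(v_t)\,dt<\infty$ a.s. The same criterion holds for any semimartingale with absolutely continuous characteristics, with $\Lambda=\Lambda_t$ formed from their densities; see [6, Theorem III.6.30] and [2]. Since $\beta(a\theta)=a\beta(\theta)+\int(\chi(au)-a\chi(u))\,d\nu$, we have for $|a|\le1$
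$$\Lambda(a\theta)\le|a|\Lambda(\theta)+2\int_{|u|>1/2}\min(1,|au|)\,d\nu\le9\Lambda(\theta).\tag{3}$$

Under the proportional strategy $v=\theta X_-$, a jump $u$ of $\theta\cdot L$ changes $\log|X|$ by $y=\log|1+u|\in[-\infty,\infty)$. For $0<p\le1$ and $R\ge1$ define
$$K(p,R)=-p\beta+\tfrac12p(1-p)s^2-\int\big(e^{p\min(y,R)}-1-p\chi(u)\big)\,d\nu .\tag{4}$$
Let $Z$ be the modulus of the stochastic exponential of $\theta\cdot L$, with the jumps of its logarithm capped at $R$. By Itô's formula,
$$Z_t^p+K(p,R)\int_0^tZ_r^p\,dr\quad\text{is a local martingale.}\tag{5}$$
Thus $K$ is a rate of decay. We compare it with the rate of the jumps that were capped. Put
$$I(R)=K(1/R,R),\qquad H(R)=\nu\{y>R\},$$
and for $h>0$
$$Q_h(R)=\sup_{\theta\in\mathbf R^d}\frac{I(R)}{1/h+H(R)}\in[0,\infty].$$
This is nondecreasing in $h$. Let $Q_0=\lim_{h\downarrow0}Q_h$, and set
$$S_h=\sum_{j\ge1}\frac1{1+Q_h(2^j)},\qquad h\ge0 .\tag{6}$$
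Then $S_h\uparrow S_0$ as $h\downarrow0$. Since $Q_h\ge\min(h,1)Q_1$, finiteness of $S_1$ implies that of $S_h$ for every $h>0$.

For the converse statements we need the following condition.

**(R)** There is a constant $C_0$ such that for all $\theta$,
$$\int_{|1+u|<1/2}y^2\,d\nu\le C_0\Big(1+\int\min(1,u^2)\,d\nu\Big).$$

**Theorem 1.1.** *For any Lévy process $L$:*

1. *If $S_0<\infty$, every $\xi\in L^0$ is attainable. More precisely, let $x\in\mathbf R$, $\varepsilon>0$, and let $\Phi:[0,\infty)\to[0,\infty)$ be nondecreasing with $\Phi(0)=0$. Then $v$ can be chosen so that almost surely*
$$X_T=\xi\quad\text{and}\quad\int_0^T\Phi(|X_t-x|)\,dt\le\varepsilon .$$
2. *If $S_1<\infty$, every constant is attainable.*

*If (R) holds, then conversely:*

3. *If $S_0=\infty$, the attainable variables form a meagre subset of $L^0$.*
4. *If $S_1=\infty$, every process (1) vanishes identically a.s. on the event $\{X_T=0\}$. In particular no nonzero constant is attainable, and $X_T$ determines the whole process $X$.*

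**Remark 1.2.** Suppose every $\nu$ has a density which is nonincreasing in $|u|$ on each half-line. On $(-\frac32,-\frac12)$ this density is at most $4\nu([-\frac12,-\frac14])$, so (R) holds. This covers real processes with such a Lévy density, and all self-decomposable processes in $\mathbf R^d$. Some condition is needed in part 4: a Poisson process has $S_1=\infty$, yet $1-L_T=0$ with positive probability.

We need five lemmas. In this section $c$ and $C$ are positive constants which are absolute, except that in Lemma 1.7 they may depend on $C_0$.

**Lemma 1.3.** *Let $0<p\le1$ and $1\le R\le R'$.*

*(a) $K(p,R)/p$ is nonincreasing in $p$.*

*(b) If $p\le1/R'$, then $0\le K(p,R)-K(p,R')\le2H(R)$.*

*(c) $2K(p/2,R)=K(p,R)+\Gamma(p,R)$, where*
$$\Gamma(p,R)=\tfrac14p^2s^2+\int\big(e^{p\min(y,R)/2}-1\big)^2d\nu\ \ge\ cp^2\Big(s^2+\int\min(1,y^2)\,d\nu\Big).$$

*(d) $R\,Q_h(R)\le R'\,(2+Q_h(R'))$.*

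*Proof.* Part (a) holds because $(e^{pt}-1)/p$ is nondecreasing in $p$. Parts (b) and (c) are read off from (4). By (b) and (a),
$$I(R')\ge K(1/R',R)-2H(R)\ge(R/R')I(R)-2H(R).$$
Together with $H(R')\le H(R)$ this gives (d). ∎

A jump near $u=-2$ reverses the sign of $X$ and hardly changes $|X|$. Such jumps are almost invisible in (4), but too many of them would destroy integrability. The next lemma removes this difficulty. Write $J(R)=K(1/(2R),R)$, so that $2J=I+\Gamma$ with $p=1/R$.

**Lemma 1.4.** *If $1\le k\le R$ and $k<Q_h(R)$, there is a $\theta$ with*
$$I(R)\ge k\,(1/h+H(R))\qquad\text{and}\qquad\Lambda(\theta)\le CR^4J(R).\tag{7}$$

*Proof.* Choose $\theta$ satisfying the first inequality, and put $p=1/R$. Let
$$B=\{|2+u|<\tfrac12\},\qquad F=\nu(B),\qquad E=s^2+\int_{B^c}\min(1,u^2)\,d\nu .$$
Off $B$ we have $\min(1,u^2)\le C\min(1,y^2)$, so Lemma 1.3(c) gives $E\le CR^2J$. By the Cauchy–Schwarz inequality, $\int_B|e^{py}-1|\,d\nu\le C(F\Gamma)^{1/2}$. Solving (4) for $\beta$, we get
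$$p|\beta|\le CR^2J+C(FJ)^{1/2}.\tag{8}$$
Let $M$ be a large absolute constant. If $F\le MR^4J$, then (7) follows.

Otherwise replace $\theta$ by $\theta/2$, and mark the new quantities with primes. We have $|\beta'|\le|\beta|+2E$ and $H'\le E$. On $B$ we have $|1+u/2|<\frac14$, so these jumps contribute at least $(1-4^{-p})F\ge\frac34pF$ to $I'$. For $M$ large, (8) gives
$$I'\ge\tfrac34pF-CR^2J-C(FJ)^{1/2}\ge\tfrac12pF .$$
Since $1/h\le I\le2J$, we also have $k(1/h+H')\le CR^3J\le\frac12pF$. Finally,
$$\Lambda(\theta/2)\le CF\le CRI'\le CRJ'.$$
So $\theta/2$ satisfies (7). ∎

Let $\tau$ be a stopping time and let $h>0$ be $\mathcal F_\tau$-measurable. An *$(\varepsilon,\delta)$-trial on $[\tau,\tau+h]$* consists of a stopping time $\zeta\in[\tau,\tau+h]$ and an integrable $w$ vanishing outside $(\tau,\zeta]$, such that $G=\delta+\int w\cdot dL$ satisfies
$$|G_t|\le1\ \text{ for }t<\zeta,\qquad P(G_\zeta\ne0)\le\varepsilon,\qquad \mathbb E\int\Lambda(w_t)\,dt\le\varepsilon .\tag{9}$$

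**Lemma 1.5.** *Let $1\le k_j\le2^j$ for $j\ge j_*$, with $\sum1/k_j<\infty$, and let $\varepsilon>0$. There is a $\delta\in(0,1)$, depending only on $\varepsilon$ and $(k_j)$, such that an $(\varepsilon,\delta)$-trial on $[0,h]$ exists for every constant $h>0$ with $k_j<Q_h(2^j)$ for all $j\ge j_*$. The trial is a functional of $L$.*

*Proof.* Let $\theta_j$ be given by Lemma 1.4 for $R=2^j$ and $k=k_j$. Say that $g\ne0$ is at *level* $j$ if $8\cdot2^j\le\log(1/|g|)<16\cdot2^j$. Fix $j_0\ge j_*$ and $i\ge1$, and start from $\delta=\exp(-8\cdot2^{j_0+i})$.

We play in rounds. In a round starting from a value $g$ at level $j$, put $R=2^j$ and use $w=\theta_jG_-$ until the first of the following events:

- an *accident*: a jump with $y>R$;
- a *success*: $|G|\le e^{-16R}$;
- a *setback*: $|G|\ge e^{2R}|g|$, without an accident.

Play ends after an accident, when $G=0$, or when the level falls below $j_0$.

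Consider one round, conditionally on its past, and let $D$ be its duration. Unless an accident occurs, $|G/g|$ is the process $Z$ of (5). Since $I>0$, the process $Z^{1/R}$ is a supermartingale, and a setback has probability at most $e^{-2}$. During the round $Z^{1/(2R)}\ge e^{-4}$, so (5) gives $J\,\mathbb ED\le e^4$. By (7) and $2J\ge I$,
$$\mathbb ED\le Ch/k_j,\qquad P(\text{accident})=H\,\mathbb ED\le C/k_j .\tag{10}$$
During the round $|G_-|\le e^{-6R}$, so (3) gives $\Lambda(w)\le Ce^{-5R}\Lambda(\theta_j)+2H$. Hence
$$\mathbb E\int_{\rm round}\Lambda(w)\,dt\le Ce^{-5R}R^4+C/k_j\le C/k_j.\tag{11}$$

A success raises the level by at least one. After a setback $|G|\le e^{-5R}$, so the level drops by at most one. Let $\ell_n$ be the level after $n$ rounds. Put $\ell_n=\infty$ if round $n$ ends in an accident or at zero, or is not played. As $\frac13+3e^{-2}<\frac34$,
$$\mathbb E[3^{-\ell_{n+1}}\mid\text{past}]\le\tfrac34\,3^{-\ell_n}.$$
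So the level falls below $j_0$ with probability at most $3^{-i}$. Also, $n$ rounds after the first visit to a level, the chance of being there again is at most $(3/4)^n$. The expected number of rounds at each level is therefore at most 4.

Put $\Sigma=\sum_{j\ge j_0}1/k_j$, and let $\zeta_0$ be the total duration of play. Summing (10) and (11),
$$\mathbb E\zeta_0\le Ch\Sigma,\qquad P(\text{some accident})\le C\Sigma,\qquad\mathbb E\int_0^{\zeta_0}\Lambda(w)\,dt\le C\Sigma .$$
In particular $w$ is integrable up to $\zeta_0$. If there is no accident and no fall below $j_0$, then either $G$ reaches zero or $\ell_n\to\infty$. In both cases $G_{\zeta_0}=0$.

Stop $w$ at $\zeta=\min(\zeta_0,h)$. Then $P(G_\zeta\neq0)\le C\Sigma+3^{-i}$, and (9) holds for $j_0$ and $i$ large. ∎

The next lemma follows Dudley's scheme of hitting successive approximations of $\xi$. It is essential that $\delta$ does not depend on $h$.

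**Lemma 1.6.** *Let the integrator be any semimartingale with absolutely continuous characteristics. Suppose that for each $m\ge1$ there is a $\delta_m\in(0,1)$ such that $(2^{-m},\delta_m)$-trials exist on all intervals $[\tau,\tau+h]\subset[0,T)$. Then the conclusion of Theorem 1.1, part 1, holds.*

*Proof.* We may take $x=0$. Choose $t_n\uparrow T$, $n\geq 1$, and bounded $\mathcal F_{t_n}$-measurable $\xi_n$ with
$$P\big(|\xi_n-\xi|>\tfrac12\min(\delta_n,\delta_{n+1},2^{-n})\big)\le2^{-n},\qquad(T-t_n)\,\Phi(\|\xi_n\|_\infty)\le\varepsilon2^{-n-1}.$$
This is done by choosing $\xi_n$ first and then $t_n$ close enough to $T$. Put $v=0$ on $[0,t_1]$ and at $T$.

On $(t_n,t_{n+1}]$ we run consecutive trials, numbered $k=0,1,\dots$, starting at $\tau_0=t_n$. Put $D_k=X_{\tau_k}-\xi_n$ and
$$h_k=\min\Big(2^{-k-1}(t_{n+1}-t_n),\ \frac{\varepsilon2^{-n-k-2}}{1+\Phi(|\xi_n|+|D_k|/\delta_{n+k})}\Big).$$
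Take a $(2^{-n-k},\delta_{n+k})$-trial $(\zeta,w^{n,k})$ on $[\tau_k,\tau_k+h_k]$. Use $v=(D_k/\delta_{n+k})w^{n,k}$ until $\tau_{k+1}=\zeta$. During this trial $X-\xi_n=(D_k/\delta_{n+k})G$.

By (9), $D_k=0$ from some $k$ on, and from then until $t_{n+1}$ we take $v=0$. So $v$ is integrable on $(t_n,t_{n+1}]$ and $X_{t_{n+1}}=\xi_n$. The choices of $h_k$ and $t_n$ give
$$\int_{t_n}^{t_{n+1}}\Phi(|X_t|)\,dt\le\varepsilon2^{-n}.$$

By the Borel–Cantelli lemma, almost surely for all large $n$ the first trial ends at zero and $|D_0|=|\xi_{n-1}-\xi_n|\le\delta_n$. For these $n$, (3) gives
$$\int_{t_n}^{t_{n+1}}\Lambda(v)\,dt\le9\int\Lambda(w^{n,0})\,dt .$$
The right side is a.s. summable in $n$ by (9). Hence $v$ is integrable on $[0,T]$, and $X_T=\lim\xi_n=\xi$. ∎

The converse rests on a Lyapunov function, in the spirit of Khasminskii's test for non-explosion.

**Lemma 1.7.** *Assume (R). Let $0<h\le1$ and $0<A<S_h$. There is an $\eta>0$ such that for all $t_0<T$, all $\delta\in(0,1)$ and every $X=X_{t_0}+\int_{t_0}^{\cdot}v\cdot dL$ with $X_{t_0}$ being $\mathcal F_{t_0}$-measurable,*
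$$A\cdot P\Big(|X_{t_0}|\ge\delta,\ \sup_{[t_0,T]}|X|\le e^{-1},\ |X_T|\le\eta\Big)\le C\Big(1+\log\frac1\delta+\frac{T-t_0}h\Big).\tag{12}$$

*Proof. Step 1: a consequence of (R).* Let $V=\int\min(1,u^2)\,d\nu$. Choose $r\leq\frac12$ with $\log^2r\ge2C_0$. Condition (R) for $\theta/2$ gives $\nu\{|2+u|<2r\}\le\frac12(1+V)$. Off this set $\min(1,u^2)\le C\min(1,y^2)$. Therefore $V\le1+C\int\min(1,y^2)\,d\nu$, and (R) yields
$$\int_{y<-1}y^2\,d\nu\le C\Big(1+\int\min(1,y^2)\,d\nu\Big).\tag{13}$$

*Step 2: the function.* For $j\ge0$ put
$$p_j=2^{-j},\qquad a_j=\max_{0\le i\le j+1}2^i\big(1+Q_h(2^i)\big),\qquad \omega_j=2^j\Big(\frac1{a_j}-\frac1{a_{j+1}}\Big)\ge0,$$
with $1/\infty=0$. Lemma 1.3(d) gives $a_j\le3\cdot2^{j+1}(1+Q_h(2^{j+1}))$. Telescoping and summing by parts,
$$\sum_{j\ge i}\omega_jp_j=\frac1{a_i},\qquad\sum_{j\ge0}\omega_j\ge\sum_{j\ge0}\frac{2^{j-1}}{a_j}\ge\frac{S_h}{12}.\tag{14}$$
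Choose $n$ with $\sum_{j\le n}\omega_j\ge A/12$. Let $\psi\in C^2[0,1]$ be concave and nondecreasing, with $\psi(0)=0$, $\psi'\le1$ and $\psi=\frac14$ on $[\frac12,1]$. Define
$$W(x)=\sum_{j=0}^n\omega_j\,\psi\big(1-\min(|x|,1)^{p_j}\big).$$
This function is bounded, nonnegative and $C^2$ on $(-1,1)$. For $|x|\le\eta:=2^{-2^n}$ it equals its maximum, which is at least $A/48$. By (14), $W(x)\le\log(1/\delta)$ for $|x|\ge\delta$.

*Step 3: its drift.* Let $\mathcal D$ be the drift of $W(X)$ given by Itô's formula, at a time when $X_-=x$ and $|x|\le e^{-1}$. If $x=0$, then $\mathcal D\le0$. Otherwise put $\theta=v/x$ and $R=\log(1/|x|)\ge1$. We claim that
$$\mathcal D\le C\,(1/h+H(R)).\tag{15}$$

The drift of $1-\min(|X|,1)^{p_j}$ is $|x|^{p_j}K(p_j,R)$. Moreover $\psi'(1-|x|^{p_j})=0$ unless $2^j>R$. Concavity of $\psi$ therefore gives
$$\mathcal D\le\sum_{j:\,2^j>R}\omega_j\,K(p_j,R)^+ .$$
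Let $i$ be the least index with $2^i>R$ and $K(p_i,R)>0$. If there is none, or if $a_i=\infty$, the sum vanishes. Otherwise write $\hat y=\min(y,R)$ and
$$m=\lim_{p\downarrow0}\frac{K(p,R)}p=-\beta+\tfrac12s^2-\int(\hat y-\chi(u))\,d\nu .\tag{16}$$
Lemma 1.3(a) and (14) give $\mathcal D\le m/a_i$.

To bound $m$, put $q=p_i/2$. Then $q\hat y\le\frac12$, and
$$qm-K(q,R)=\tfrac12q^2s^2+\int(e^{q\hat y}-1-q\hat y)\,d\nu\le q^2\Big(s^2+\int\hat y^2\,d\nu\Big).$$
For $y\ge-1$ we have $q^2\hat y^2\le C(e^{q\hat y}-1)^2$. For $y<-1$ we use (13) and Lemma 1.3(c). Thus the right side is at most $C(1+\Gamma(p_i,R))$.

Since $K(p_i,R)>0$, we have $\Gamma(p_i,R)\le2K(q,R)$. Using Lemma 1.3(b) and $h\le1$,
$$qm\le C\big(1+K(q,R)\big)\le C\big(1+I(1/q)+2H(R)\big)\le C\big(1+Q_h(1/q)\big)\big(1/h+H(R)\big).$$
As $1/q=2^{i+1}$, this says that $m\le Ca_i(1/h+H(R))$, which proves (15).

*Step 4: conclusion.* Let $\tau$ be the first time from $t_0$ on at which $|X|>e^{-1}$. The quantity $H(R)$ in (15) is the intensity of jumps of $X$ into $\{|x|>1\}$. At most one such jump occurs up to $\tau$, so its time integral has expectation at most one. Localizing in Itô's formula, we get
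$$\mathbb E\big[W(X_{T\wedge\tau});\,|X_{t_0}|\ge\delta\big]\le\log\frac1\delta+C\Big(\frac{T-t_0}h+1\Big).$$
On the event in (12) we have $W(X_{T\wedge\tau})\ge A/48$. ∎

**Proof of Theorem 1.1.** *Part 1.* For large $j$ put $k_j=\min(2^j,\frac12Q_0(2^j))$. Lemma 1.5 then applies to all $h>0$ with the same $\delta$. For a random interval $[\tau,\tau+h]$, round $h$ down to a power of 2 and apply that lemma to $L_{\tau+\cdot}-L_\tau$, which is independent of $\mathcal F_\tau$. Now use Lemma 1.6.

*Part 2.* For each $h>0$, Lemma 1.5 applies with $k_j=\min(2^j,\frac12Q_h(2^j))$, although $\delta$ now depends on $h$. Divide $[0,T)$ into a sequence of consecutive intervals. On the $n$-th one use a $(2^{-n},\delta)$-trial, multiplied by $1/\delta$ times the current value of $X$ minus the target. Almost surely the target is reached after finitely many trials, and $v=0$ afterwards.

*Part 3.* Suppose first that $L$ is a compound Poisson process plus a drift. If the drift is nonzero, then $S_0<\infty$ by the direct computation in Theorem 2.2(b) below. If it is zero, every attainable variable vanishes on the event that there is no jump. The attainable variables then lie in a proper closed subspace, which is meagre.

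In all other cases the law of $L_h$ has no atoms [12, Theorem 27.4]. Suppose the attainable set is not meagre. Let $\mathcal C_k$ be the set of values $X_T$ with $x=0$ and $P(\sup|X|>k)\le\frac18$. For some $k$ the closure of $\mathcal C_k$ has an interior point, so the closure of $\mathcal C_k-\mathcal C_k$ is a neighbourhood of zero. Dividing by $8k$, we find $\delta\in(0,\frac1{10}]$ such that every $\xi\in L^0$ with $|\xi|\le\delta$ is a limit in probability of values $X_T$ with $P(\sup|X|>\frac14)\le\frac14$.

Let $h<\min(1,T)$ and $0<A<S_h$, and take $\eta$ from Lemma 1.7. Let $\xi$ be a function of $L_T-L_{T-h}$ taking the values $0$ and $\delta$ with probability $\frac12$ each. Choose $X$ as above with $P(|X_T-\xi|>\eta)\le\frac18$.

Let $a\in\{0,\delta\}$ be $\mathcal F_{T-h}$-measurable with $|X_{T-h}-a|\ge\delta/2$. By independence, $P(\xi=a)=\frac12$. So with probability at least $\frac18$ we have both
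$$|X_T-a|\le\eta\qquad\text{and}\qquad\sup|X-a|\le\tfrac14+\tfrac1{10}<e^{-1}.$$
Lemma 1.7 for $X-a$ and $t_0=T-h$ gives $A\le8C(2+\log(2/\delta))$. This bound does not depend on $h$, so $S_0<\infty$.

*Part 4.* Apply Lemma 1.7 to $X/k$ with $h=1$ and $\delta=k^{-2}$, and let $A\to\infty$. This gives
$$P\big(|X_{t_0}|\ge1/k,\ \sup|X|\le k/e,\ X_T=0\big)=0 .$$
Let $k\to\infty$, let $t_0$ run through the rationals, and use right continuity. ∎

## 2 Relation to the small jumps

We now evaluate the two series. If the Lévy measure has a $p$-th moment at infinity, put $\kappa_p(\theta)=-K(p,\infty)$. This is the growth rate of the $p$-th absolute moment of wealth under the constant proportion $\theta$, familiar from power utility problems. Parts (a) and (c) of Lemma 1.3 remain valid for $R=\infty$.

**Lemma 2.1.** *Let $L$ be the sum of a Lévy process $L'$ and an independent compound Poisson process. Suppose that for some $p\in(0,1]$ the process $L'$ has a $p$-th moment and satisfies $\inf_\theta\kappa_p(\theta)=-\infty$. Then $S_0<\infty$ for $L$.*

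*Proof.* Let $R\ge2/p$ and $k_R=(e^{pR/2}-1)^2/(pR)$. For $L'$, Lemma 1.3 gives
$$I'(R)\ge K'(1/R,\infty)\ge\frac2{pR}K'(p/2,\infty)\ge-\frac{\kappa_p}{pR}+k_RH'(R).$$
If the compound Poisson part has rate $l$, then $I\ge I'-2l$ and $H\le H'+l$. Taking $-\kappa_p(\theta)$ large, we get $Q_h(R)\ge k_R$ for every $h>0$. ∎

We shall use the elementary inequality
$$|1+u|^{1/2}-1-\tfrac12u\le\min(u^2,|u|)\tag{17}$$
and, for $0<\alpha<1$, the classical integrals
$$\int_0^\infty\frac{\log(1+u)}{u^{1+\alpha}}\,du=\frac{\pi}{\alpha\sin\pi\alpha},\qquad\int_0^\infty\frac{\log|1-u|}{u^{1+\alpha}}\,du=\frac\pi\alpha\cot\pi\alpha .\tag{18}$$
A substitution in the second integral gives, for $0<\alpha<2$,
$$\int_0^\infty\frac{\log|1-u^2|}{u^{1+\alpha}}\,du=\frac\pi\alpha\cot\frac{\pi\alpha}2 .\tag{19}$$

**Theorem 2.2.** *Suppose that some real projection of $L$, with Lévy measure $\lambda$, has one of the following properties:*

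*(a) it has a nonzero Gaussian part;*

*(b) it has bounded variation and nonzero drift $\gamma$;*

*(c) $\int_{|z|\le1}|z|^\alpha\,\lambda(dz)=\infty$ for some $\alpha>1$.*

*Then $S_0<\infty$, and every $\xi\in L^0$ is attainable. Condition (R) is not needed.*

*Proof.* We may take $d=1$. By Lemma 2.1 it suffices to show that $\inf\kappa_p=-\infty$ for some $p$ when $\lambda$ is carried by $[-1,1]$.

(a) Let $\sigma^2$ be the Gaussian variance. By (17) and dominated convergence, $\kappa_{1/2}(\theta)\le-\sigma^2\theta^2/8+o(\theta^2)$.

(b) Here
$$\kappa_{1/2}(\theta)\le\tfrac12\gamma\theta+\int\min(|\theta z|,|\theta z|^{1/2})\,d\lambda=\tfrac12\gamma\theta+o(|\theta|).$$

(c) Necessarily $\alpha<2$. For $p\in(0,1)$ put
$$k(u)=|1+u|^p+|1-u|^p-2,\qquad F(r)=\int_0^rk(u)u^{-1-\alpha}\,du .$$
As $p\downarrow0$, $k/p$ decreases to $\log|1-u^2|$. By (19) we can fix $p$ with $F(\infty)<0$. The function $k$ is negative on $(0,1]$ and increasing on $[1,\infty)$, so $F<0$ on $(0,\infty)$. Also $|k(u)|\le Cu^2$, so $|F(r)|\le Cr^{2-\alpha}$. By Fubini's theorem,
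$$\int_1^M\big(\kappa_p(\theta)+\kappa_p(-\theta)\big)\frac{d\theta}{\theta^{1+\alpha}}\le\int|z|^\alpha\big(F(M|z|)-F(|z|)\big)\,d\lambda .$$
By Fatou's lemma the right side tends to $-\infty$ as $M\to\infty$. Hence $\kappa_p$ is not bounded below. ∎

**Theorem 2.3.** *Let $L$ be a real stable process of index $\alpha\in(0,2)$, with Lévy density $c_\pm|z|^{-1-\alpha}$ for $\pm z>0$, where $c_++c_->0$. Then $S_1=\infty$ in the following two cases:*

- *$\alpha=1$ and $L$ is symmetric;*
- *$\alpha<1$, the drift is zero, and $\min(c_+,c_-)+\max(c_+,c_-)\cos\pi\alpha\ge0$.*

*In these cases $X_T$ determines $X$. In all other cases $S_0<\infty$, and every $\xi\in L^0$ is attainable.*

*Proof.* Condition (R) holds by Remark 1.2. Theorem 2.2 covers $\alpha>1$, and $\alpha<1$ with nonzero drift. If $\alpha=1$ and $c_+\ne c_-$, then
$$\kappa_{1/2}(\theta)=-\tfrac12(c_+-c_-)\theta\log|\theta|+O(|\theta|),$$
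and Lemma 2.1 applies.

In the remaining cases $L$ is strictly stable, so $\kappa_p(\theta)=|\theta|^\alpha\kappa_p(\operatorname{sign}\theta)$. Let $g_\pm=\lim_{p\downarrow0}\kappa_p(\pm1)/p$. For a symmetric Cauchy process plus a drift $\gamma$, (19) gives $g_\pm=\pm\gamma$. For $\alpha<1$, (18) gives
$$g_\pm=\frac{\pi\,(c_\pm+c_\mp\cos\pi\alpha)}{\alpha\sin\pi\alpha}.$$
The two listed cases are exactly those with $\min(g_+,g_-)\ge0$.

If this minimum is negative, Lemma 2.1 applies for small $p$. If it is nonnegative, Lemma 1.3(a) and (16) give
$$R\,I(R)\le m\le\int(y-R)^+d\nu\le CH(R).\tag{20}$$
The last inequality holds because $\nu\{y>t\}$ is comparable to $|\theta|^\alpha e^{-\alpha t}$ for $t\ge1$. So $Q_1$ is bounded and $S_1=\infty$. ∎

For a stable subordinator without drift the threshold is $\alpha=\frac12$. The same exponent appears in the recurrence theory of oscillating random walks; see Rogozin and Foss [10].

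**Remark 2.4.** In the natural filtration, attainability is unchanged by an equivalent change of measure. By [12, Theorem 33.1], the classification in Theorem 2.3 therefore carries over to exponentially tempered stable processes. Similarly, a normal inverse Gaussian process with location parameter $\mu$ is equivalent on $[0,T]$ to a Cauchy process with drift $\mu$. It satisfies Dudley's theorem exactly when $\mu\ne0$.

**Example 2.5 (The two tests differ).** Let $\frac12<\alpha<1$, and let $L$ be the symmetric pure jump process with
$$\lambda(dz)=\big(|z|^{-2}-|z|^{-1-\alpha}\big)1_{\{|z|\le1\}}\,dz .$$
The density is monotone on each half-line, so (R) holds. We show that $S_1<\infty=S_0$. Thus every constant is attainable, but the attainable set is meagre.

Let $I_a,H_a$ denote $I,H$ at $\theta=1$ for the symmetric Lévy measure $|z|^{-1-a}dz$. Up to a finite measure, $\lambda$ is the difference of two such measures. Hence, uniformly in $\theta$ and $R$,
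$$I=|\theta|I_1-|\theta|^\alpha I_\alpha+O(1),\qquad H=|\theta|H_1-|\theta|^\alpha H_\alpha+O(1).\tag{21}$$

By (19) and Taylor's formula in $p=1/R$, for large $R$ we have $I_1\ge-CR^{-2}$ and $-I_\alpha\ge c/R$. Also $H\le|\theta|H_1\le C|\theta|e^{-R}$. Taking $|\theta|^{1-\alpha}$ to be a small multiple of $R$, we get
$$Q_1(R)\ge cR^{(2\alpha-1)/(1-\alpha)}$$
for large $R$. So $S_1<\infty$.

On the other hand, (20) gives $I_1\le C_1H_1$ with $C_1$ independent of $R$, and $H_1>0$. By (21), for fixed $R$ the quantity $I-(C_1+1)H$ is bounded above in $\theta$. Hence $Q_0\le C_1+1$ and $S_0=\infty$.

## 3 Applications to finance

Consider a bond with bounded predictable interest rate $r_t$, and a stock with cumulative excess return $Y$. If the amount $v_t$ is held in the stock, wealth satisfies
$$dX_t=r_tX_t\,dt+v_t\,dY_t,\qquad X_0=x.\tag{22}$$
Discounting turns (22) into a stochastic integral and preserves tameness.

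Suppose first that $Y$ is a Lévy process satisfying (R). Theorem 1.1 with $\Phi(t)=t^2$ then says that tame portfolios replicate every claim in $L^0$ if and only if $S_0<\infty$. It also says that the law of one price holds among all integrable portfolios if and only if $S_1=\infty$.

The market of [5] has time-dependent coefficients. It is a special case of
$$dY_t=\mu_t\,dt+\sigma_t\,dB_t+\int\eta(t,z)\,\tilde N(dt,dz),\tag{23}$$
where $B$ is a Brownian motion and $\tilde N$ is a compensated Poisson measure with Lévy measure $\lambda$. We allow any predictable coefficients with
$$\int_0^T\Big(|\mu_t|+\sigma_t^2+\int\eta^2(t,z)\,d\lambda\Big)dt<\infty\quad\text{a.s.}$$

**Theorem 3.1.** *Suppose $\sigma\ne0$ $dt\times dP$-a.e. in (23). For every $x\in\mathbf R$ and $\xi\in L^0$ there is a portfolio with $X_T=\xi$ a.s. and with $\int_0^TX_t^2\,dt$ bounded by a constant. In particular, this portfolio is tame.*

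*Proof.* After discounting, it suffices to verify the hypothesis of Lemma 1.6. Put
$$e_t(\theta)=|\theta\mu_t|+\int\min\big(\theta^2\eta^2,|\theta\eta|\big)\,d\lambda .$$
Call $\theta$ *good at $t$* if $e_t(\theta)\le\sigma_t^2\theta^2/16$. Since $e_t(\theta)=o(\theta^2)$, for a.e. $(t,\omega)$ all large $\theta$ are good.

Given $[\tau,\tau+h]$, put $\tau_i=\tau+h(1-2^{-i})$. On $(\tau_i,\tau_{i+1}]$ let $\theta_t$ equal a constant $c_i$ when $c_i$ is good at $t$, and zero otherwise. Let $A_t=\int_\tau^t\sigma^2\theta^2\,dr$. Choose $c_i$ so large that $A_{\tau_{i+1}}-A_{\tau_i}\ge1$ with probability at least $1-2^{-i}$. Then $A_t\to\infty$ a.s. as $t\uparrow\tau+h$.

Let $dG=\theta G_-\,dY$ with $G_\tau=\delta$. By Itô's formula and (17), the drift of $|G|^{1/2}$ is at most $-|G|^{1/2}\sigma^2\theta^2/16$. Thus $|G|^{1/2}e^{A/16}$ is a nonnegative supermartingale before $\tau+h$, and so $G_t\to0$ as $t\uparrow\tau+h$. The same drift bound gives
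$$P(\sup|G|>1)\le\delta^{1/2},\qquad\mathbb E\int|G|^{1/2}\,dA\le16\,\delta^{1/2}.$$

Let $\zeta$ be the minimum of $\tau+h$ and the first time at which $|G|>1$. Use $w=\theta G_-$ up to $\zeta$. For good $\theta$ and $|a|\le1$,
$$\Lambda_t(a\theta)\le C|a|\big(\sigma_t^2\theta^2+e_t(\theta)\big)\le C|a|^{1/2}\sigma_t^2\theta^2 .$$
Hence $\mathbb E\int\Lambda_t(w)\,dt\le C\delta^{1/2}$, so $w$ is integrable and we have a $(C\delta^{1/2},\delta)$-trial. The constant $C$ is absolute, as Lemma 1.6 requires. ∎

**Example 3.2 (Mean-variance portfolio selection).** Example 3.1 of [5] minimizes $\mathbb E(X_T-a)^2$ over the predictable tame portfolios. By Theorem 3.1 the minimum is zero and is attained, for every $x$ and $a$.

The feedback portfolio found in [5] satisfies $\mathbb E\int v^2dt<\infty$. Take constant coefficients, and remove $\mu$ by a Girsanov change of the drift of $B$. The discounted wealth of any such portfolio is then a martingale, so $X_T=a$ forces $x=ae^{-rT}$. For all other $x$, the feedback portfolio is not optimal in the tame class.

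**Example 3.3 (Consumption with an almost sure terminal condition).** Example 3.3 of [5] maximizes the expected discounted integral of $c_t^\gamma/\gamma$, over tame portfolios and subject to $X_T\ge0$ a.s. By Theorem 3.1 every constant consumption rate can be financed with $X_T=0$. The value is therefore $+\infty$ if $0<\gamma<1$. If $\gamma<0$, it is zero and is not attained.

With constant coefficients and the running constraint $X_t\ge0$, the same change of measure shows that a constant rate $c$ must satisfy $c\int_0^Te^{-rt}dt\le x$. So the terminal and running constraints compared in [5, Remark 3.5] are not equivalent in the tame class.

**Remark 3.4.** The sufficient maximum principle of [5] is not affected. Its integrability hypotheses must hold for every competing control, and tameness does not imply them. In the Brownian case, a time change already shows that tameness permits doubling. Theorems 1.1 and 3.1 show more: under their hypotheses, exact replication survives the jumps. By Lemma 1.6, no condition of the form $\mathbb E\int_0^T\Phi(|X_t|)\,dt<\infty$ with $\Phi$ finite and nondecreasing can prevent it.
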